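\documentclass[12pt,abstract]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Equivalence of Nash equilibria in zero-sum games with two strategic variables and any number of aliens}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n\geq 3$ players in a zero-sum game uses one of two strategic variables, $t_i$ or $s_i$, so there are $2^n$ patterns of competition. Satoh and Tanaka found two equivalences between patterns when all players but one, the alien, are identical. We determine all the equivalences which follow from symmetry, for any division of the players into types. 1) With one alien, their two equivalences hold without quasi-convexity or compactness, and a transitive symmetry among the other players is enough. 2) With no alien, real variables and strictly quasi-concave payoffs, a symmetric equilibrium in the $t_i$'s is an equilibrium of every pattern. Differentiability is not needed, nor is the sign condition of earlier work. 3) There is no other equivalence. For every other division into types there is a polynomial game with $2^n$ different equilibria, one for each pattern, and with one alien there is a game with $2^n-2$. For smooth games the classification extends to every permutation group. We also find all equivalent pairs of patterns in a linear oligopoly with arbitrary costs.
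\end{abstract}

\begin{description}
\item[Keywords:] zero-sum game, Nash equilibrium, choice of strategic variables, symmetry group, relative profit
\item[JEL Classification:] C72, D43
\end{description}

\section{Introduction}

We study a zero-sum game with $n\geq3$ players in which Player $i$ sets either $t_i$ or $s_i$, for instance an output or a price. A \emph{pattern} is the set $P\subseteq N=\{1,\dots,n\}$ of players who set $s_i$. \citet{st18} assume that Players $1,\dots,n-1$ are interchangeable, and call Player $n$ an alien. From the minimax theorem of \citet{sion} they deduce that the patterns $\emptyset$ and $\{n\}$ have a common equilibrium, and that so do $N$ and $N\setminus\{n\}$. For some other pairs of patterns they give counterexamples with four firms.\footnote{Three players are treated in \citet{st18b}, and two players in \citet{st17}.}

We settle the question for every $n$, every pair of patterns and every division of the players into types of interchangeable players. Section \ref{main} contains the following results.
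\begin{enumerate}
\item With one alien, the two equivalences need neither quasi-convexity in the rivals' variables nor compactness. Players $1,\dots,n-1$ need only be permuted transitively by symmetries of the game, as firms on a circle are. The whole sets of symmetric equilibria coincide (Theorem \ref{t1}).
\item With no alien, real variables and payoffs strictly quasi-concave in the own variable, a symmetric equilibrium of the pattern $\emptyset$ is an equilibrium of all $2^n$ patterns (Theorem \ref{t2}).
\item Symmetry implies no further equivalence. One game separates all the remaining pairs of patterns at once (Theorem \ref{t3}).
\end{enumerate}
Theorem \ref{t4} states the resulting classification. For smooth games it covers arbitrary groups of permutations of the players, and all patterns are necessarily equivalent exactly when the group is doubly transitive.

The closest predecessor of the second result is \citet{hst}.\footnote{See also \citet{st16}. An article in \textit{The B.E. Journal of Theoretical Economics} (doi:10.1515/bejte-2017-0012) shows that the evolutionarily stable equilibrium, when it exists uniquely, does not depend on which of two strategic variables is used.} They allow vector strategies. They assume quasi-convexity and also that, in each mixed pattern, a deviation moves the payoffs of $t$-setters and $s$-setters in the same direction (their Assumption 1). We replace both assumptions by a topological argument, for real strategies and strictly quasi-concave payoffs.

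Section \ref{ex} treats relative profit maximization in a linear oligopoly with arbitrary marginal costs, whose Cournot and Bertrand equilibria were compared by \citet{st14}. For any two patterns we find exactly the costs at which their equilibria agree (Theorem \ref{t5}). In particular:
\begin{enumerate}
\item One firm can switch to price setting without changing the Cournot outcome if and only if all the other firms have the same cost.
\item Let there be two cost groups of equal size, one setting prices and the other outputs. The outcome does not depend on which group sets prices.
\end{enumerate}

The next section describes the model and proves three lemmas.

\section{The model and preliminary results}

Let $T_i$ and $S_i$ be nonempty convex subsets of Hausdorff topological vector spaces. A \emph{state} is a point of $X=T_1\times\dots\times T_n$. The second variable of Player $i$ is $s_i=f_i(t)$, where $f_i:X\to S_i$ is continuous. The payoffs $u_i:X\to\R$ are continuous, and $\sum_iu_i=0$.

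For a pattern $P$ put $Z_i^P=S_i$ if $i\in P$ and $Z_i^P=T_i$ otherwise. Define $\Phi^P:X\to Z^P=\prod_iZ_i^P$ by
\[
\Phi_i^P(t)=f_i(t)\quad(i\in P),\qquad \Phi_i^P(t)=t_i\quad(i\notin P).
\]
We call $P$ \emph{regular} if $\Phi^P$ is a homeomorphism onto $Z^P$, with inverse $\Psi^P$, and each $u_i^P(z)=u_i(\Psi^P(z))$ is quasi-concave in $z_i$. The first requirement says that the chosen variables determine the state. \citet{st18} use both requirements for the patterns which they compare.

The states which Player $i$ can reach from a state $x$ form the set
\[
L_i^P(x)=\{t\in X:\ \Phi_j^P(t)=\Phi_j^P(x)\text{ for all }j\neq i\}.
\]
The state $x$ is an \emph{equilibrium of $P$} if it maximizes $u_i$ on $L_i^P(x)$ for every $i$. This means that $\Phi^P(x)$ is a Nash equilibrium for the payoffs $u_i^P$. As is familiar from oligopoly theory \citep{km}, $L_i^P(x)$ does not depend on whether $i\in P$.

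A quasi-concave function $h$ is \emph{strictly} quasi-concave if
\[
h((1-\lambda)\xi+\lambda\xi')>\min\{h(\xi),h(\xi')\},\qquad 0<\lambda<1,
\]
whenever $\xi\neq\xi'$. It is \emph{semistrictly} quasi-concave if this holds whenever $h(\xi)\neq h(\xi')$. Concave functions have the latter property. We call a game \emph{scalar} if all $T_i$ and $S_i$ are nondegenerate real intervals, all patterns are regular, and each $u_i^P$ is strictly quasi-concave in $z_i$. A scalar game is \emph{smooth} if all $u_i$ and $\Psi^P$ are differentiable and each $u_i^P$ is concave in $z_i$.

Let $G$ be a subgroup of the group $\Sigma_n$ of permutations of $N$. It acts on profiles by $(gz)_{g(i)}=z_i$. A regular pattern $P$ is \emph{$G$-symmetric} if
\[
Z^P_{g(i)}=Z^P_i,\qquad u^P_{g(i)}(gz)=u^P_i(z)\qquad\text{for all }g\in G,\ i\in N,\ z\in Z^P.
\]
The \emph{game} is $G$-symmetric if $T_{g(i)}=T_i$, $S_{g(i)}=S_i$, $u_{g(i)}(gt)=u_i(t)$ and $f_{g(i)}(gt)=f_i(t)$ for all $g,i,t$. In that case every regular pattern which is invariant under $G$ is $G$-symmetric.

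Write $G_j$ for the stabilizer of $j$. The group $G$ is \emph{doubly transitive} if it is transitive on $N$ and $G_j$ is transitive on $N\setminus\{j\}$ for one, hence every, $j$. We say that $G$ \emph{has one alien} if it fixes one player and is transitive on the others. We always number that player $n$. The case of \citet{st18} is the group of all permutations which fix $n$.

The first lemma is a standard variant of the theorem of \citet{nash} on symmetric equilibria.

\begin{lemma}\label{l1}
If $P$ is regular and $G$-symmetric and $Z^P$ is compact, then $P$ has an equilibrium $x$ such that $\Phi^P(x)$ is fixed by $G$.
\end{lemma}

\begin{proof}
The set $K$ of profiles fixed by $G$ is nonempty, compact and convex. The functions $M_i(z)=\max_\xi u_i^P(\xi,z_{-i})$ are continuous. For $\eta>0$ and $z\in K$ let
\[
B(z)=\{z'\in K:\ u_i^P(z_i',z_{-i})>M_i(z)-\eta\text{ for all }i\}.
\]
This set is convex. It is nonempty, because at $z\in K$ players in the same orbit maximize the same function. For each $z'$ the set $\{z:z'\in B(z)\}$ is open in $K$. By \citet[Theorem 1]{browder}, a correspondence with these three properties on a nonempty compact convex subset of a Hausdorff topological vector space has a fixed point. So the closed sets $\{z\in K:u_i^P(z)\geq M_i(z)-\eta\text{ for all }i\}$ are nonempty. They are nested, and a point common to all of them is a Nash equilibrium.
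\end{proof}

The second lemma takes the place of the minimax theorem. It says that a saddle point survives a change of the minimizer's variable. Neither symmetry nor the zero-sum property is used.

\begin{lemma}\label{l2}
Let $P$ and $Q$ be regular patterns which differ only in Player $j$, and let $i\neq j$. Suppose that $x$ maximizes $u_i$ on $L_i^P(x)$ and minimizes $u_i$ on $L_j^P(x)$, and that at least one of the following holds.
\begin{enumerate}
\item[(a)] $x$ is the only maximizer of $u_i$ on $L_i^P(x)$.
\item[(b)] $x$ is the only minimizer of $u_i$ on $L_j^P(x)$.
\item[(c)] $u_i^Q$ is semistrictly quasi-concave in $z_i$.
\end{enumerate}
Then $x$ maximizes $u_i$ on $L_i^Q(x)$.
\end{lemma}

\begin{proof}
Fix the strategies of the players other than $i$ and $j$ at their values at $x$. Let $v(\xi,\sigma)$ be the payoff of $i$ in pattern $Q$ when $i$ plays $\xi$ and $j$ plays $\sigma$. Let $(\xi_0,\sigma_0)$ correspond to $x$, and put $c=u_i(x)$. Since $L_j^P(x)=L_j^Q(x)$,
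\begin{equation}\label{floor}
v(\xi_0,\sigma)\geq c\quad\text{for all }\sigma.
\end{equation}
Suppose that $v(\xi_1,\sigma_0)>c$ for some $\xi_1$. Then $V=\{\sigma:v(\xi_1,\sigma)>c\}$ is an open neighborhood of $\sigma_0$. For $\lambda\in[0,1]$ let $x_\lambda$ be the state in $L_i^P(x)$ at which $i$ plays $\xi_\lambda=(1-\lambda)\xi_0+\lambda\xi_1$. Put $\sigma_\lambda=\Phi_j^Q(x_\lambda)$, which is continuous in $\lambda$. By hypothesis,
\begin{equation}\label{roof}
v(\xi_\lambda,\sigma_\lambda)=u_i(x_\lambda)\leq c.
\end{equation}
Quasi-concavity gives $v(\xi_\lambda,\sigma_\lambda)\geq\min\{v(\xi_0,\sigma_\lambda),v(\xi_1,\sigma_\lambda)\}$. Together with \eqref{floor} and \eqref{roof}, this shows that
\begin{equation}\label{tie}
v(\xi_\lambda,\sigma_\lambda)=v(\xi_0,\sigma_\lambda)=c<v(\xi_1,\sigma_\lambda)\quad\text{whenever }\sigma_\lambda\in V.
\end{equation}
We have $\sigma_\lambda\in V$ for small $\lambda>0$, so \eqref{tie} contradicts each of (a) and (c).

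Under (b), \eqref{tie} shows that $\sigma_\lambda\in V$ implies $\sigma_\lambda=\sigma_0$. Hence the set $\{\lambda:\sigma_\lambda\in V\}=\{\lambda:\sigma_\lambda=\sigma_0\}$ is both open and closed in $[0,1]$. It contains $0$, and so it contains $1$. Then $v(\xi_1,\sigma_1)>c$, contrary to \eqref{roof}.
\end{proof}

The third lemma is needed only for nondifferentiable games with no alien. It is a local version of a property of reflection groups which is known from \citet{davis}, and we prove it directly. Let $\tilde H^q$, $q\geq0$, be reduced Alexander--Spanier cohomology with integer coefficients. We use three facts \citep[Chapter 6]{spanier}. First, these groups vanish for a contractible space. Second, $\tilde H^0$ is the group of locally constant integer functions modulo constants. Third, if a metric space is the union of two closed sets $A$ and $B$ which meet, there is an exact Mayer--Vietoris sequence
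\begin{equation}\label{mv}
\tilde H^q(A)\oplus\tilde H^q(B)\longrightarrow\tilde H^q(A\cap B)\longrightarrow\tilde H^{q+1}(A\cup B),
\end{equation}
which commutes with restrictions.

For $Y\subseteq\R^n$ put $Y_r=\{t\in Y:\|t\|<r\}$, with the Euclidean norm. We say that $Y$ is \emph{acyclic at $0$} if $0$ is in its closure and for each $r>0$ there is $r'\in(0,r)$ such that all restrictions $\tilde H^q(Y_r)\to\tilde H^q(Y_{r'})$ are zero. For nonempty $J\subseteq N$ let $\Delta_J$ be the subspace of $\R^n$ on which the coordinates in $J$ are equal.

\begin{lemma}\label{l3}
Let $Y\subseteq\R^n$ be invariant under all permutations of the coordinates in $J$, and let $0$ be in the closure of $Y\cap\Delta_J$. If $Y$ is acyclic at $0$, then so is $Y\cap\Delta_J$.
\end{lemma}

\begin{proof}
We use induction on $|J|$, for all $Y$ at once. The case $|J|=1$ is trivial. Otherwise take $l\in J$, and put $I=J\setminus\{l\}$ and
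\[
Y^+=\{t\in Y:t_l\geq t_j\text{ for all }j\in I\},\qquad
Y^-=\{t\in Y:t_l\leq t_j\text{ for all }j\in I\}.
\]
For $j\in I$ consider the map which replaces $(t_j,t_l)$ by $(\min\{t_j,t_l\},\max\{t_j,t_l\})$. Compose these maps in any order. The result is continuous, rearranges the $J$-coordinates of each point, puts the largest in position $l$, and is the identity on $Y^+$. So it retracts $Y_r$ onto $Y_r^+$ for every $r$. The inclusion $Y_{r'}^+\to Y_r^+$ therefore factors through the inclusion $Y_{r'}\to Y_r$, and $Y^+$ is acyclic at $0$. The same argument applies to $Y^-$.

The sets $Y^+$, $Y^-$ and $Y$ contain $Y\cap\Delta_J$ and are invariant under permutations of $I$. By the induction hypothesis,
\[
A=Y^+\cap\Delta_I,\qquad B=Y^-\cap\Delta_I,\qquad A\cup B=Y\cap\Delta_I
\]
are acyclic at $0$. Moreover $A$ and $B$ are closed in $A\cup B$, and $A\cap B=Y\cap\Delta_J$.

Given $r$, choose $r'<r$ as in the definition for $A\cup B$. Then, starting from $r'$, choose $r''<r'$ which works for both $A$ and $B$. Take a class in $\tilde H^q((A\cap B)_r)$. Its restriction to radius $r'$ has image zero in $\tilde H^{q+1}((A\cup B)_{r'})$. By \eqref{mv} this restriction comes from $\tilde H^q(A_{r'})\oplus\tilde H^q(B_{r'})$, and so it vanishes at radius $r''$.
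\end{proof}

\section{The main results}\label{main}

We begin with one alien.

\begin{theorem}\label{t1}
Let $G$ have one alien. Let $P$ and $Q$ be regular patterns which differ only in Player $n$, and let $P$ be $G$-symmetric. Assume at least one of the following.
\begin{enumerate}
\item[(a)] In both patterns, each Player $i<n$ has at most one best response to any strategies of the others.
\item[(b)] Player $n$ has at most one best response whenever the others use a common strategy.
\item[(c)] In both patterns, the payoff of each Player $i<n$ is semistrictly quasi-concave in $z_i$.
\end{enumerate}
Then a state at which Players $1,\dots,n-1$ use a common strategy is an equilibrium of $P$ if and only if it is an equilibrium of $Q$. If the strategy sets are compact, such an equilibrium exists.
\end{theorem}

\begin{proof}
\begin{enumerate}
\item Let $x$ be such a state, and put $L=L_n^P(x)=L_n^Q(x)$. For $t\in L$ the profile $\Phi^P(t)$ is fixed by $G$. Transitivity gives $u_1(t)=\dots=u_{n-1}(t)$, and hence
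\begin{equation}\label{opp}
u_i(t)=-\frac{u_n(t)}{n-1}\qquad(t\in L,\ i<n).
\end{equation}

\item Let $x$ be an equilibrium of $P$. It maximizes $u_n$ on $L$, so Player $n$ has no profitable deviation in $Q$. For $i<n$, $x$ maximizes $u_i$ on $L_i^P(x)$, and by \eqref{opp} it minimizes $u_i$ on $L$. Each of (a), (b) and (c) gives the condition of the same name in Lemma \ref{l2}. So $x$ maximizes $u_i$ on $L_i^Q(x)$, and it is an equilibrium of $Q$.

\item Step 2 uses symmetry only through \eqref{opp}, so it remains valid with $P$ and $Q$ exchanged. Existence follows from Lemma \ref{l1}.\qedhere
\end{enumerate}
\end{proof}

The cases $P=\emptyset$ and $P=N$ contain Theorems 1 and 2 of \citet{st18}, whose proof assumes (b). Identity \eqref{opp} is their observation. It is also related to the unilaterally competitive games of \citet{kt}. In Section \ref{ex} we show that (a), (b) and (c) cannot all be omitted.

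With no alien, Theorem \ref{t1} lets any one player switch. It cannot be applied again to a second player, because some of that player's rivals now set $t$ and one sets $s$. So we need a different argument.

\begin{theorem}\label{t2}
Consider a scalar game in which the pattern $\emptyset$ is $G$-symmetric. Suppose that $G=\Sigma_n$, or that $G$ is doubly transitive and the game is smooth. Then every equilibrium $x=(t^*,\dots,t^*)$ of $\emptyset$ is an equilibrium of every pattern.
\end{theorem}

No symmetry of the functions $f_i$ is assumed here.

\begin{proof}
Write $T$ for the common interval $T_i$, and translate it so that $t^*=0$. After relabeling, it suffices to show that $x$ maximizes $u_1$ on $L_1^P(x)$ for every $P$. We may assume $1\notin P$, so that $z_1=t_1$. Put $z^*=\Phi^P(x)$.
\begin{enumerate}
\item Suppose that $0$ is an endpoint of $T$. As the pattern $\{j\}$ is regular, $t_j\mapsto f_j(t_j,t_{-j})$ is a continuous bijection from $T$ to $S_j$. So $f_j(0,t_{-j})$ is an endpoint of $S_j$. By continuity and connectedness it does not depend on $t_{-j}$. Thus $\Phi^P(\xi,0,\dots,0)=(\xi,z^*_{-1})$ for all $\xi\in T$. Hence $L_1^P(x)=L_1^\emptyset(x)$, which proves the claim. From now on $0$ is interior to $T$.

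\item Suppose that $G$ is doubly transitive and the game is smooth. Each point of $L_j^\emptyset(x)$ is fixed by $G_j$. So, for $j\neq1$, we have $u_1=-u_j/(n-1)$ on this line, and $x$ minimizes $u_1$ on it. Also $x$ maximizes $u_1$ on $L_1^\emptyset(x)$. Hence the whole gradient of $u_1$ vanishes at $x$. The chain rule gives $\partial u_1^P/\partial z_1=0$ at $z^*$, and concavity proves the claim.

\item Now let $G=\Sigma_n$. Put $Y=\{t\in X:u_1(t)<0\}$ and $J=\{2,\dots,n\}$. The set $Y$ is invariant under permutations of $J$. By symmetry and the zero-sum property, $u_1(y,\dots,y)=0$ for all $y\in T$. So $t_1\neq t_2$ on $Y\cap\Delta_J$, and the sign of $t_1-t_2$ is locally constant there.

A strictly quasi-concave function has at most one maximizer. Therefore $(\xi,0,\dots,0)\in Y\cap\Delta_J$ for all $\xi\in T\setminus\{0\}$. So $0$ is in the closure of $Y\cap\Delta_J$, and the sign takes both values on every $(Y\cap\Delta_J)_r$. It defines a class in $\tilde H^0$ which is nonzero at every radius. By Lemma \ref{l3}, $Y$ is not acyclic at $0$.

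\item Write $v=u_1^P$, and suppose that $v(\xi',z^*_{-1})>0=v(z^*)$ for some $\xi'$. We take $\xi'>0$; for $\xi'<0$ reverse the direction of $z_1$ in this step. By continuity, $z^*$ has a neighborhood $\Omega$ in $Z^P$ on which $z_1<\xi'$ and $v(z)<v(\xi',z_{-1})$. Strict quasi-concavity gives
\begin{equation}\label{inc}
v(\xi,z_{-1})>v(z)\qquad(z\in\Omega,\ z_1<\xi<\xi').
\end{equation}

Given $r>0$, choose a convex neighborhood $K=[-\delta,\delta]\times K'$ of $z^*$ in $Z^P$ which is contained in $\Omega\cap\Phi^P(X_r)$. By \eqref{inc}, $v$ is strictly increasing in $z_1$ on $K$. In particular $v(-\delta,z^*_{-1})<0$. Shrinking $K'$, we may assume that $v<0$ on $\{-\delta\}\times K'$. Moving $z_1$ linearly down to $-\delta$ is then a deformation retraction of $\{z\in K:v(z)<0\}$ onto the convex set $\{-\delta\}\times K'$. So $Y\cap\Psi^P(K)$ is contractible.

For small $r'$ we have $Y_{r'}\subseteq Y\cap\Psi^P(K)\subseteq Y_r$. Hence $Y$ is acyclic at $0$, which contradicts Step 3.\qedhere
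\end{enumerate}
\end{proof}

Next we show that there are no other equivalences. The games which we construct also have the compactness, convexity and uniqueness properties assumed by \citet{st18}.

\begin{theorem}\label{t3}
Suppose that $G$ is not doubly transitive. There is a smooth $G$-symmetric zero-sum game with $T_i=S_i=[-1,1]$ and polynomial $u_i$ and $f_i$ which has the following properties. Each $u_i^P$ is strictly concave in $z_i$ and strictly convex in each $z_j$, $j\neq i$. Each pattern $P$ has exactly one equilibrium $x^P$. The states $x^P$ are pairwise different, except that $x^\emptyset=x^{\{n\}}$ and $x^N=x^{N\setminus\{n\}}$ if $G$ has one alien.
\end{theorem}

\begin{proof}
\begin{enumerate}
\item Let $C$ be the set of players $j$ such that $G_j$ is transitive on $N\setminus\{j\}$. If $C$ had two members, then, as $n\geq3$, $G$ would be transitive and hence doubly transitive. Also $C$ is invariant under $G$. So $C=\{n\}$ if $G$ has one alien, and $C=\emptyset$ otherwise.

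For $j\notin C$ we choose nonempty proper subsets $D_j$ of $N\setminus\{j\}$ with $D_{g(j)}=g(D_j)$ for all $g\in G$. If $C=\{n\}$, take $D_j=\{n\}$. If $C=\emptyset$, pick one $j$ in each orbit of $G$, let $D_j$ be an orbit of $G_j$ in $N\setminus\{j\}$, and put $D_{g(j)}=g(D_j)$. This is well defined because $G_j$ preserves $D_j$. For $j\notin C$ and $i\neq j$ define
\[
\alpha_{ij}=\begin{cases}1/|D_j|,& i\in D_j,\\ -1/(n-1-|D_j|),& i\notin D_j,\end{cases}
\qquad \beta_{ji}=\frac1{\alpha_{ij}}.
\]
For $j\in C$ and $i\neq j$ put $\alpha_{ij}=0$ and $\beta_{ji}=1$. Let
\begin{align*}
u_i(t)&=-\frac{t_i^2}{2}+\sum_{j\neq i}\left(\frac{t_j^2}{2(n-1)}+\alpha_{ij}t_j\right),\\
f_j(t)&=t_j-\eps(1-t_j^2)\sum_{i\neq j}\beta_{ji}t_i.
\end{align*}
The coefficients are invariant under $G$, so the game is $G$-symmetric. It is zero-sum because $\sum_{i\neq j}\alpha_{ij}=0$ for every $j$. We show that every sufficiently small $\eps>0$ works. There are finitely many patterns, so all estimates below are uniform in $P$.

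\item For small $|\eps|$ the map $\Phi^P-\mathrm{id}$ has Lipschitz constant less than $1$ on the cube $X$. So $\Phi^P$ is injective and has an invertible derivative. Its $j$th component increases in $t_j$ and equals $\pm1$ at $t_j=\pm1$. Hence it maps $X$ into $X$. The Poincar\'e--Miranda theorem \citep{kulpa} says that a continuous map $X\to\R^n$ has a zero if, for each $j$, its $j$th component is nonpositive at $t_j=-1$ and nonnegative at $t_j=1$. Applied to $\Phi^P-z$ for $z\in X$, it shows that $\Phi^P$ is onto.

By the inverse function theorem, $\Psi^P$ is infinitely differentiable in $(z,\eps)$. We have $\Psi_j^P(z)=z_j$ for $j\notin P$, and
\[
\Psi_j^P(z)=z_j+\eps(1-z_j^2)\sum_{i\neq j}\beta_{ji}z_i+O(\eps^2)\qquad(j\in P).
\]
The first and second derivatives of the remainder in $z$ are also $O(\eps^2)$. In particular,
\begin{equation}\label{der}
\frac{\partial\Psi_j^P}{\partial z_i}(z)=\eps\beta_{ji}+O(\eps^2)\qquad(j\in P,\ i\neq j,\ z=O(\eps)).
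\end{equation}
Moreover, $u_i^P-u_i$ is $O(\eps)$ together with its first and second derivatives. This gives the stated concavity and convexity.

\item Put $F_i(z)=z_i+\partial u_i^P/\partial z_i$. The map $F$ and its first derivatives are $O(\eps)$, so $F$ is a contraction of the cube into its interior. The derivative $\partial u_i^P/\partial z_i=F_i(z)-z_i$ is positive at $z_i=-1$ and negative at $z_i=1$. Thus the Nash equilibria of $P$ are exactly the fixed points of $F$. So there is one equilibrium $x^P$, and both $x^P$ and $\Phi^P(x^P)$ are $O(\eps)$.

By the chain rule and \eqref{der}, the first order condition of Player $i$ is
\[
0=-x_i^P+\eps\sum_{j\in P\setminus\{i\}}\alpha_{ij}\beta_{ji}+O(\eps^2).
\]
With $R=P\setminus C$ this becomes
\begin{equation}\label{exp}
x_i^P=\eps\,|R\setminus\{i\}|+O(\eps^2).
\end{equation}
The numbers $|R\setminus\{i\}|$, $i\in N$, determine $R$. Indeed, their sum is $(n-1)|R|$, and $i\in R$ exactly when the $i$th number is less than $|R|$. Hence $x^P\neq x^Q$ whenever $P\setminus C\neq Q\setminus C$. If $C=\emptyset$, the proof is complete.

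\item Let $C=\{n\}$. It remains to compare $P\subseteq N\setminus\{n\}$ with $Q=P\cup\{n\}$. Put $k=|P|$. If $k=0$ or $k=n-1$, then $x^P=x^Q$ by Theorem \ref{t1}. Let $1\leq k\leq n-2$, and suppose that $x^P=x^Q$. Choose $i\notin Q$, and differentiate the identity
\[
u_i^Q(z)=u_i^P\bigl(z_1,\dots,z_{n-1},\Psi_n^Q(z)\bigr)
\]
with respect to $z_i$. The first order conditions of Player $i$ in the two patterns give
\begin{equation}\label{prod}
\frac{\partial u_i^P}{\partial z_n}\cdot\frac{\partial\Psi_n^Q}{\partial z_i}=0
\end{equation}
at the common equilibrium. By \eqref{der} the second factor is $\eps+O(\eps^2)$. We have $\alpha_{in}=0$, and for $j\in P$ we have $\alpha_{ij}=-1/(n-2)$ and $\beta_{jn}=1$. By \eqref{der} and \eqref{exp} the first factor is
\[
\frac{x_n^P}{n-1}+\eps\sum_{j\in P}\alpha_{ij}\beta_{jn}+O(\eps^2)
=\eps k\left(\frac1{n-1}-\frac1{n-2}\right)+O(\eps^2).
\]
Both factors are nonzero for small $\eps>0$, contrary to \eqref{prod}.\qedhere
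\end{enumerate}
\end{proof}

We now collect these results. Say that $G$ \emph{forces the equivalence} of two different patterns if they have a common equilibrium in every $G$-symmetric scalar zero-sum game with compact strategy sets.

\begin{theorem}\label{t4}
Let $n\geq3$.
\begin{enumerate}
\item The group $\Sigma_n$ forces the equivalence of any two patterns.
\item A group with one alien forces exactly two equivalences, that of $\emptyset$ and $\{n\}$ and that of $N$ and $N\setminus\{n\}$.
\item A group which is not doubly transitive and does not have one alien forces no equivalence.
\end{enumerate}
If only smooth games are admitted, statements 2 and 3 remain true, and statement 1 holds for every doubly transitive group.
\end{theorem}

\begin{proof}
Statement 1 and its smooth version follow from Lemma \ref{l1} and Theorem \ref{t2}. The two equivalences in statement 2 follow from Theorem \ref{t1}, since scalar games satisfy (c). The smooth games of Theorem \ref{t3} exclude all the others.
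\end{proof}

Suppose that the players are divided into types and that $G$ consists of all permutations which preserve types. Statement 1 applies if there is one type. Statement 2 applies if there are two types, of sizes $n-1$ and $1$. Statement 3 applies in every other case. So for divisions into types the classification is complete without differentiability.

\section{Various examples}\label{ex}

A particular game may have equivalences which symmetry does not force. We find all of them in the $n$-firm version of the oligopoly of \citet{st18}. Firm $i$ has output $t_i=x_i$, price $s_i=p_i$ and marginal cost $c_i$. Let $0<b<1$ and
\[
p_i=a-x_i-b\sum_{j\neq i}x_j,\qquad \pi_i=(p_i-c_i)x_i,\qquad u_i=\pi_i-\frac1{n-1}\sum_{j\neq i}\pi_j.
\]
As in their calculations, no sign constraints are imposed, so $T_i=S_i=\R$.

Demand has the form $p=a\mathbf 1-Bx$ with $B$ positive definite. Principal submatrices of $B$ are invertible, so each $\Phi^P$ is an affine bijection. When Firm $i$ deviates, each rival keeps its price or its output fixed. So the rivals' profits are affine in $z_i$, and the changes of prices and outputs satisfy $dp_i\,dx_i=dp\cdot dx=-dx\cdot B\,dx<0$. Hence $u_i^P$ is strictly concave in $z_i$, and the game is smooth.

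A bar denotes the average over all firms, and for a vector $v$ we write $v_R=\sum_{i\in R}v_i$. Put
\[
\gamma=\frac{1-b}{b},\qquad \kappa_k=\frac n2+(n-1)(\gamma+k),\qquad d_i=\bar c-c_i.
\]
Note that $\kappa_k>n$ for $k\geq1$.

\begin{theorem}\label{t5}
In this oligopoly each pattern has exactly one equilibrium. Let $P\neq Q$ and $k=|P|\leq|Q|$. The equilibria of $P$ and $Q$ coincide if and only if all costs are equal or one of the following holds.
\begin{enumerate}
\item $Q=P\cup\{j\}$, and there are numbers $c$ and $\delta$ such that $c_i=c$ for $i\notin Q$, $c_i=c+\delta$ for $i\in P$, and $c_j=c+\kappa_k\delta$.
\item $Q=N\setminus P$, $k=n/2$, and the costs are constant on $P$ and constant on $Q$.
\item $|Q|=k$, $Q\neq N\setminus P$, and every firm $i$ in the symmetric difference $P\triangle Q$ satisfies
\[
d_i=\frac{d_{P\cap Q}}{\kappa_k-n+|P\cap Q|}.
\]
\end{enumerate}
\end{theorem}

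\begin{proof}
\begin{enumerate}
\item Put $y_i=(1-b)x_i$ and $v_i=\frac2n(p_i-c_i-y_i)$. Let $\chi_i=1$ for $i\in P$ and $\chi_i=0$ otherwise. Suppose that Firm $i$ raises its output by one unit in pattern $P$, and put $\theta=1/(\gamma+k-\chi_i)$. The demand equations show that the output of each price-setting rival falls by $\theta$, the price of each output-setting rival falls by $(1-b)\theta$, and $p_i$ falls by $(1-b)(1+\theta)$. The first order condition is therefore
\[
p_i-c_i-(1+\theta)y_i+\frac{\theta}{n-1}\left(\sum_{j\in P\setminus\{i\}}(p_j-c_j)+\sum_{j\notin P\cup\{i\}}y_j\right)=0.
\]
In terms of $v$ it reads
\begin{equation}\label{foc}
\bigl[(n-1)(\gamma+k)-n\chi_i\bigr]v_i+v_P=2(y_i-\bar y).
\end{equation}
Summing over $i$ gives $v_N=0$. The demand equations are $a-c_i=\frac n2v_i+2y_i+n\bar y/\gamma$. Given $v_N=0$, they are equivalent to
\begin{equation}\label{dem}
\bar y=\frac{a-\bar c}{2+n/\gamma},\qquad 2(y_i-\bar y)=d_i-\frac n2v_i.
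\end{equation}
So \eqref{foc} becomes
\begin{equation}\label{sys}
(\kappa_k-n\chi_i)v_i+v_P=d_i\qquad(i\in N).
\end{equation}
If $k\geq1$, summing \eqref{sys} over $P$ gives $(\kappa_k-n+k)v_P=d_P$. If $k=0$, then $v_P=0$. In both cases $v_P$, and then each $v_i$, is determined, so this square system has exactly one solution. Summing over $N$ shows that the solution has $v_N=0$. With \eqref{dem} it yields the unique equilibrium.

\item The relations \eqref{dem} do not involve the pattern. So $P$ and $Q$ have the same equilibrium exactly when the solution $v$ of \eqref{sys} also solves the system for $Q$. Let $e_i=1$ on $Q\setminus P$, $e_i=-1$ on $P\setminus Q$, and $e_i=0$ elsewhere. Put $E=|Q|-k$, $h=|P\triangle Q|$ and $V=\sum_ie_iv_i$. Subtracting the two systems, we obtain the condition
\begin{equation}\label{ker}
\lambda_iv_i+V=0\quad(i\in N),\qquad\text{where }\lambda_i=(n-1)E-ne_i.
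\end{equation}
It holds if $v=0$, which is the case of equal costs. Assume $v\neq0$.

\item Let $E=0$ and $h<n$. Then some $\lambda_i$ is zero, and \eqref{ker} is equivalent to $v_i=0$ for all $i\in P\triangle Q$. If this holds, then $v_P=v_{P\cap Q}$, and \eqref{sys} gives $d_i=v_P$ on $P\triangle Q$ and $d_{P\cap Q}=(\kappa_k-n+|P\cap Q|)v_P$. This is condition 3. Conversely, assume condition 3, and let $\delta$ be the common value of $d_i$ on $P\triangle Q$. Then $d_P=(\kappa_k-n+k)\delta$, so $v_P=\delta$, and \eqref{sys} gives $v_i=0$ on $P\triangle Q$.

\item In all other cases no $\lambda_i$ is zero, because $n-1$ does not divide $n$. Then \eqref{ker} says that $v_i=-V/\lambda_i$. It has a nonzero solution exactly when
\[
0=1+\sum_i\frac{e_i}{\lambda_i}=\frac{n\bigl[(n-1)E^2+h-n\bigr]}{(n-1)^2E^2-n^2}.
\]
Since $h\geq1$ and $E\geq0$, this means $(E,h)=(1,1)$ or $(E,h)=(0,n)$.

In the first case $Q=P\cup\{j\}$. The solutions are $v_j=-(n-1)\omega$ and $v_i=\omega$ for $i\neq j$, with $\omega\in\R$. By \eqref{sys} they correspond exactly to the costs in condition 1, with $\delta=n\omega$.

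In the second case $Q=N\setminus P$ and $k=n/2$. The solutions are $v_i=\omega$ on $P$ and $v_i=-\omega$ on $Q$. They correspond to $d_i=(\kappa_k-n/2)\omega$ on $P$ and $d_i=-(\kappa_k-n/2)\omega$ on $Q$, which is condition 2.\qedhere
\end{enumerate}
\end{proof}

For $P=\emptyset$ or $Q=N$, condition 1 says that all firms other than $j$ have the same cost. So in this market the hypothesis of at most one alien is necessary, as well as sufficient, for the two equivalences of \citet{st18}. Condition 2 applies to their example with two aliens, in which $c_A=c_B$ and $c_C=c_D$. They show that the pattern $\{C,D\}$ is not equivalent to the Cournot pattern. It is, however, equivalent to $\{A,B\}$.

Two more examples concern the hypotheses of Theorem \ref{t1}.
\begin{enumerate}
\item \emph{Firms on a circle.} Place $n-1\geq4$ firms with equal costs on a circle, and Firm $n$ at the center. Let $p=a\mathbf 1-Bx$, where $B$ is positive definite and invariant under rotations, and neighbors are closer substitutes than other firms on the circle. These firms are not interchangeable, so the theorems of \citet{st18} do not apply. The relative profit game is smooth by the argument above, and the rotation group has one alien. By Theorem \ref{t1}, the central firm's choice of variable does not affect the symmetric Cournot or Bertrand equilibria.

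\item \emph{Ties.} Let $T_i=S_i=\R$, $\phi(\xi)=\operatorname{sgn}(\xi)\max\{|\xi|-1,0\}$ and $\psi(\xi)=\max\{1-|\xi|,0\}$. For $i<n$ put $u_i=\phi(t_i)t_n$ and $f_i=t_i$. Put $u_n=-\sum_{i<n}u_i$ and $f_n=t_n-\sum_{i<n}\psi(t_i)$. Since $\phi\psi=0$,
\[
u_i^{\{n\}}=\phi(t_i)\Bigl(s_n+\sum_{l\neq i,n}\psi(t_l)\Bigr)\qquad(i<n).
\]
In the patterns $\emptyset$ and $\{n\}$ each payoff is monotone in the own variable, so both patterns are regular. The origin is an equilibrium of $\emptyset$. There $s_n=-(n-1)$, and in the pattern $\{n\}$ Player $i<n$ gains $1$ by choosing $t_i=-2$. So Theorem \ref{t1} is false if none of (a), (b) and (c) is assumed.
\end{enumerate}

\section{Concluding Remarks}

We have determined when symmetry makes the choice of strategic variables irrelevant in a zero-sum game with three or more players. For scalar games, all patterns share an equilibrium if there is one type of player. With one alien exactly two equivalences are forced, and with any other division into types none is. Two cases remain open. We proved Theorem \ref{t2} only for real strategies, and for doubly transitive groups other than $\Sigma_n$ we proved it only for smooth games.

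\end{document}
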